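# Which priors estimate the probability of discovering new species consistently? A characterization for species-rich populations

Claude

*Autonomous unpublished manuscript*

## Summary

Every prior on species proportions yields an estimator of the probability that draw $n+m+1$ reveals a new species, given a basic sample of size $n$. We determine all priors for which this estimator is uniformly consistent over species-rich populations, meaning those with Simpson index $O(1/n)$. Consistency for $m$ up to an arbitrarily small multiple of $n$ holds if and only if the prior gives mass $e^{-o(n)}$ to every nonempty open set of rescaled abundance distributions. Consistency also constrains the estimator on data that no population is likely to generate. Along every sequence of species-rich samples whose rescaled frequency counts converge, the Bayes estimator must approach the predictions of a nonparametric maximum likelihood fit of a Poisson mixture. A simple hierarchical prior is consistent in this sense, whereas no mixture of Gibbs-type priors is. Finally, no consistent prior is monotone: under each of them, merging observed species can raise the estimated discovery probability.

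*Some key words*: Bayesian nonparametrics; Discovery probability; Gibbs-type prior; Good–Toulmin estimator; Nonparametric maximum likelihood; Uniform consistency.

## 1. Introduction

An investigator who has classified $n$ individuals into species often needs to know how likely a discovery will still be after $m$ further draws. Three kinds of answer are in use. The first is the moment estimator of Good (1953) and Good & Toulmin (1956). The second fits a Poisson mixture by maximum likelihood, as in Mao (2004). The third is the Bayes estimator of Lijoi et al. (2007), who obtained it in closed form for Gibbs-type priors, offered it as a counterpart of the Good–Toulmin estimator, and compared all three on a genomic dataset.

The Good–Toulmin estimator is valid whatever the shape of the abundance distribution. The comparison therefore raises two questions: (a) which priors yield an estimator with the same property; (b) how much freedom is left to a Bayesian who requires it.

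Earlier work deals with particular procedures. Favaro et al. (2016) relate the two-parameter Poisson–Dirichlet estimator to smoothed Good–Turing estimators, and Balocchi et al. (2022) study inference under that prior for power-law populations. Orlitsky et al. (2016) determine how far any estimator can extrapolate. Guarantees for nonparametric maximum likelihood appear in Han et al. (2025) and, for the whole discovery curve, in the preprint arXiv:2612.29396. Cannella et al. (2026) show that suitably diffuse hierarchical priors are nearly optimal in the Poisson empirical Bayes problem. In such Bayesian results, as in Schwartz (1965), a lower bound on prior mass is a sufficient condition. We know of no condition that is necessary and sufficient among all species sampling priors.

We answer (a) and (b) for populations whose proportions satisfy $\sum_i p_i^2=O(1/n)$. This is a version of the rare-events regime of Wagner et al. (2011), and a parametric instance is studied by Contardi et al. (2024). It suits the data of Lijoi et al. (2007), where $n=2586$ and the unbiased estimate of $n\sum_i p_i^2$ is $1.78$.

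Our main theorem shows that short-range uniform consistency in this regime is equivalent to a prior mass condition. It is also equivalent to asymptotic agreement with maximum likelihood on all species-rich samples, however they were produced. Sufficiency of the mass condition follows the pattern of Schwartz (1965) and Berk (1966). The principal contribution is necessity, which rests on building a sample one species at a time.

Section 2 fixes the notation, §3 contains the characterization, and §4 gives two consequences that hold for every consistent prior. Proofs are in the Appendix.

## 2. Species-rich populations and Poisson mixtures

A population is a sequence $p_1\geqslant p_2\geqslant\cdots\geqslant0$ with $p_0=1-\sum_{i\geqslant1}p_i\geqslant0$. Each draw from the diffuse mass $p_0$ produces a species of its own. By Kingman (1978), every infinitely exchangeable model for the partition into species corresponds to a prior $\Pi$ on populations. The prior does not depend on the sample size and is otherwise arbitrary.

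In a sample of size $n$, let $Y_i$ be the frequency of species $i$, and let $R_k$ be the number of species seen exactly $k$ times. For a count vector $r=(r_1,r_2,\ldots)$ of size $|r|=\sum_k kr_k$, put $q(r)=\int\mathrm{pr}_p(R=r)\,\Pi(dp)$. Given the population and the basic sample, draw $n+m+1$ is a discovery with probability

$$U_{n,m}=p_0+\sum_{i:Y_i=0}p_i(1-p_i)^m .$$

Its Bayes estimator is $\hat D_m(r)=E(U_{n,m}\mid R=r)$. For a Gibbs-type prior this is the estimator in Proposition 2 of Lijoi et al. (2007). If $q(r)=0$, the estimator is undefined and we count its error as one.

Let $\mathscr P_n(b)=\{p:\sum_{i\geqslant1}p_i^2\leqslant b/n\}$. The corresponding notion for data is the following. A sequence of count vectors $r^{(n)}$ of size $n$, defined for infinitely many $n$, is *regular with limit* $a=(a_k)$ if

$$\sup_n\ n^{-1}\sum_k k^2r_k^{(n)}<\infty,\qquad r_k^{(n)}/n\to a_k\quad(k\geqslant1).$$

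Then $\sum_k ka_k=1$ and $\sum_k k^2a_k<\infty$. No sampling model is involved in this definition.

The rescaled abundance distribution of $p$ is the probability measure

$$\mu_{n,p}=p_0\delta_0+\sum_{i\geqslant1}p_i\delta_{np_i}.$$

For a measure $\mu$ on $[0,\infty)$, set

$$f_k(\mu)=\int\frac{x^{k-1}e^{-x}}{k!}\,\mu(dx),\qquad D(t;\mu)=\int e^{-(1+t)x}\mu(dx).$$

If $p$ varies with $n$ and $\mu_{n,p}\to\mu$ weakly, then, for all $k$ and $T$,

$$R_k/n\to f_k(\mu),\qquad \max_{m\leqslant Tn}|U_{n,m}-D(m/n;\mu)|\to0\tag{1}$$

in probability. Since $D(t;\mu)=\sum_k k(-t)^{k-1}f_k(\mu)$ for $0\leqslant t<1$, replacing $f_k(\mu)$ by $R_k/n$ gives a consistent estimator, that of Good and Toulmin.

The likelihood approach instead minimizes, over all measures $\mu$,

$$K(a,\mu)=\sum_{k\geqslant1}\Big\{a_k\log\frac{a_k}{f_k(\mu)}-a_k+f_k(\mu)\Big\}.$$

Up to a term free of $\mu$, $-nK(r/n,\mu)$ is the loglikelihood of independent Poisson counts with means $nf_k(\mu)$. Write $\Delta(a)$ for the minimum and $\mathscr F(a)$ for the set of minimizers, which we call *fits*. The next result adapts arguments of Simar (1976) and Lindsay (1983) to sequences that may have infinite support.

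**Proposition 1.** *Let $a\neq0$ be nonnegative, with $\sum_k k^2a_k<\infty$. Then $\mathscr F(a)$ is nonempty and convex. Every fit $\mu$ has total mass $\sum_k ka_k$ and satisfies $\sum_k f_k(\mu)=\sum_k a_k$ and $f_1(\mu)\geqslant a_1$. If $a_k>0$, all fits have the same value of $f_k$. The fit is unique if $a$ has finitely many nonzero entries or finitely many zero entries.*

In particular, every sample has a unique fit $\hat\mu\in\mathscr F(r/n)$. The likelihood-based estimator is $\tilde D_m(r)=D(m/n;\hat\mu)$.

## 3. Characterizing the consistent priors

Call $\Pi$ *thick* if, for every nonempty weakly open set $G$ of probability measures on $[0,\infty)$,

$$n^{-1}\log\Pi\{p:\mu_{n,p}\in G\}\to0 .$$

**Theorem 1.** *For any prior $\Pi$, the following are equivalent.*

(i) *For every $b>0$ there is $T>0$ such that*
$$\sup_{p\in\mathscr P_n(b)}\ \max_{m\leqslant Tn}E_p|\hat D_m(R)-U_{n,m}|\to0 .$$

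(ii) *The prior is thick.*

(iii) *For every regular sequence $r^{(n)}$ with limit $a$, we have $q(r^{(n)})>0$ for large $n$ and, for every $T>0$,*
$$\inf_{\mu\in\mathscr F(a)}\ \max_{m\leqslant Tn}|\hat D_m(r^{(n)})-D(m/n;\mu)|\to0 .$$

(iv) *For all $b>0$ and $T>0$,*
$$\sup_{p\in\mathscr P_n(b)}E_p\max_{m\leqslant Tn}|\hat D_m(R)-U_{n,m}|\to0 .$$

*When these hold, the posterior probability that $\mu_{n,p}$ lies outside a given neighbourhood of $\mathscr F(a)$ decays exponentially along every regular sequence with limit $a$.*

Condition (i) concerns only posterior means, at short range, on samples that some population makes likely. Condition (iii) includes sequences with $\Delta(a)>0$, which are exponentially unlikely under every population. A consistent frequentist estimator may be redefined at will on such data, but a Bayes estimator may not.

The link comes from the ratio $q(r+e_k)/q(r)$, where $e_k$ is the $k$th unit vector. This ratio is governed by a posterior moment of the unseen proportions, and the discovery curve is essentially their Laplace transform. A correct curve therefore prevents $q$ from falling rapidly when species are added to a sample.

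**Corollary 1.** *Suppose that* (i) *holds and that $r^{(n)}$ is regular with limit $a$. Then, along this sequence,*

(a) *$\max_{m\leqslant Tn}|\hat D_m-\tilde D_m|\to0$ for every $T$, provided that $a$ has a unique fit;*

(b) *$\hat D_0-\tilde D_0\to0$, provided that $a_1>0$;*

(c) *$\liminf_n(\hat D_0-r_1^{(n)}/n)\geqslant0$.*

*The convergence in* (a) *is uniform over all samples whose largest frequency is at most a fixed constant.*

Thus, when the fit is unique, any two consistent priors give the same predictions in the limit, whether or not the data come from independent draws. By (c), neither falls asymptotically below Turing's estimator $r_1/n$ for the next draw.

*Remark* 1. The proof that (i) implies (ii) uses only populations with finitely many species. Conditions (ii) and (iii) are therefore necessary for uniform consistency over all discrete populations. We claim sufficiency only over the classes $\mathscr P_n(b)$, and we obtain no rates. We also leave open whether the fit is unique when $a$ has infinitely many zero and infinitely many nonzero entries.

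*Example* 1: *Gibbs-type priors.* Under these priors the probability of a partition of $n$ individuals into $j$ species is $V_{n,j}\prod_{i=1}^j(1-\sigma)_{n_i-1}$, where $\sigma<1$ and $(x)_l$ is the ascending factorial (Gnedin & Pitman, 2005). No mixture of them is thick, whatever the hyperprior on $\sigma$ and on the weights; see the Appendix. Hence none satisfies (i).

*Example* 2: *A consistent hierarchical prior.* Let the number of species $S$ satisfy $\mathrm{pr}(S=s)=e^{-o(s)}$. Let $W_1,\ldots,W_S$ be a sample from an independent Dirichlet process whose base measure is nonatomic with full support on $(0,\infty)$. Take proportions $W_i/\sum_lW_l$.

Any nonempty open $G$ contains a finitely supported measure $\sum_hs_hy_h\delta_{y_h}$ with all $s_h,y_h>0$. Given $S=\sum_h\lfloor ns_h\rfloor$, the formula of Ewens (1972) assigns probability $n^{-O(1)}$ to the $W_i$ being tied in groups of sizes $\lfloor ns_h\rfloor$. The group values then lie near the $y_h$ with probability bounded away from zero. The prior is therefore thick.

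A heavy tail for $S$ is essential. The open condition $\mu_{n,p}\{(1/2,2)\}>1/2$ requires more than $n/4$ species. Hence any discrete prior under which $S$ has an exponential moment violates (i), however the proportions are modelled. This covers Poisson and negative binomial priors on $S$.

*Example* 3: *One-step consistency is not enough.* Let $p_0$ be uniform on $(0,1)$, and divide the remaining mass by a Dirichlet process with total mass one. This is a contaminated Gibbs-type prior in the sense of Camerlenghi et al. (2024). If $h$ draws came from the diffuse mass, the next is new with probability $(h+2)/(n+2)$. The posterior probability of $h\in\{0,\ldots,r_1\}$ is proportional to $1/(r_1-h)!$, so $E(r_1-h\mid r)\leqslant1$ and

$$\frac{r_1+1}{n+2}\leqslant\hat D_0(r)\leqslant\frac{r_1+2}{n+2}.$$

This prior reproduces Turing's estimator to within $2/n$ on every sample, and so it is consistent for $m=0$. It violates (iii), as §4·1 shows. Thus $T>0$ cannot be replaced by $T=0$ in (i).

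## 4. Illustrations

### 4·1. *Samples of singletons and pairs*

Suppose that $a_2>0$ and $a_k=0$ for $k\geqslant3$, and put $s=a_1+2a_2$. By Proposition 1, the fit has $\sum_k(2-k)f_k=a_1$. Hence $f_1=a_1+\sum_{k\geqslant3}(k-2)f_k>a_1$. The proof of that proposition then shows that the fit has no atom at zero and only one elsewhere. It is therefore

$$\mu=s\delta_x,\qquad (1-e^{-x})/x=(a_1+a_2)/s.\tag{2}$$

If $n/2$ species are each seen twice, then $x=1.5936\ldots$, and every prior satisfying (i) must give

$$\hat D_{\lfloor tn\rfloor}\to e^{-(1+t)x},\qquad \hat D_0\to0.203\ldots.$$

Turing's estimate is zero. The same value of $x$ arises for profile maximum likelihood on such samples (Orlitsky et al., 2004). Here it is forced by exchangeability and consistency alone.

### 4·2. *Consistency excludes monotonicity*

Lijoi et al. (2007, §4) regard it as sensible that predictions should increase with the number of species observed. A weak form of this requirement is that $\hat D_0$ should not increase when species in the sample are merged. Turing's estimator has this property. So does the two-parameter Poisson–Dirichlet estimator $(\theta+j\sigma)/(\theta+n)$ with $\sigma\geqslant0$, where $j$ is the number of species seen.

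**Corollary 2.** *There are pairs of samples of size $n$, the second obtained from the first by merging species seen at least three times, with the following property. Under every prior satisfying* (i), *for all sufficiently large $n$, $\hat D_0<0.37$ on the first sample and $\hat D_0>0.40$ on the second.*

An estimator of the discovery curve thus cannot be Bayesian, consistent in the sense of (i), and monotone at $m=0$. Any two of these properties can be had together, as shown by the Good–Toulmin estimator, the two-parameter Poisson–Dirichlet prior and Example 2.

## Appendix

### *Technical details*

*Notation.* Put $\pi_k(x)=e^{-x}x^k/k!$ and $\kappa_k(x)=e^{-x}x^{k-1}/k!$. Let $d(\mu,\nu)$ be the supremum of $|\int\phi\,d(\mu-\nu)|$ over 1-Lipschitz functions with $|\phi|\leqslant1$. The unseen part of the population is described by

$$A_n=p_0\delta_0+\sum_{i:Y_i=0}p_i\delta_{np_i}.$$

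If $\bar A_n$ is its posterior mean, then $\hat D_m=\int(1-x/n)^m\bar A_n(dx)$. We also use the bound

$$E_p\sum_k k(k-1)\cdots(k-l+1)R_k\leqslant n^l\sum_{i\geqslant1}p_i^l\qquad(l\geqslant2).\tag{A1}$$

*Proof of* (1). The means are integrals, against $\mu_{n,p}$, of uniformly bounded functions that converge locally uniformly to the required integrands. Changing one draw alters $R_k$ by at most two, so $\mathrm{var}(R_k)=O(n)$ by the Efron–Stein inequality. The events $\{Y_i=0\}$ are negatively correlated, so $\mathrm{var}(U_{n,m})\leqslant\sum_ip_i^2(1-p_i)^n\leqslant1/n$. Uniformity in $m$ holds because $U_{n,m}$ is monotone in $m$ and $D(\cdot\,;\mu)$ is continuous. □

*Proof of Proposition* 1. We have $K(a,\delta_1)<\infty$. Along a minimizing sequence, the log-sum inequality bounds $\sum_kf_k(\mu)$, which is the mass of the measure $x^{-1}(1-e^{-x})\mu(dx)$. Pass to a vague limit of these measures. Each $f_k$ converges, being the integral of the continuous function $x^k/\{k!(e^x-1)\}$, which vanishes at infinity. The terms of $K$ are nonnegative, so Fatou's lemma gives a minimizer.

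The function $K$ is convex, and strictly convex in $f_k$ when $a_k>0$. Hence $\mathscr F(a)$ is convex and these $f_k$ are common to all fits. Optimizing over multiples of a fit gives $\sum_kf_k=\sum_ka_k$.

Put $w_k=a_k/f_k$ if $a_k>0$ and $w_k=0$ otherwise, and define

$$\psi(x)=\sum_{k\geqslant1}(1-w_k)\kappa_k(x).$$

By monotone convergence, $\psi(x)$ is the right derivative of $K(a,\mu+\epsilon\delta_x)$ at $\epsilon=0$ when $\mu$ is a fit. So $\psi\geqslant0$, the series converges everywhere, and $w_1=1-\psi(0)\leqslant1$. Also $\Delta(a)=\sum_ka_k\log w_k$. Integrating $\psi+\sum_kw_k\kappa_k=\sum_k\kappa_k$ shows that

$$\mu\in\mathscr F(a)\iff w_kf_k(\mu)=a_k\ \text{ for all }k,\ \text{ and }\int\psi\,d\mu=0.\tag{A2}$$

At a positive zero of $\psi$, the function $x\psi(x)$ and its derivative both vanish, which gives $\sum_kkw_k\kappa_k(x)=1$. This also holds at $x=0$ if $\psi(0)=0$. Integrating against a fit shows that its mass is $\sum_kka_k$.

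If $a_k>0$ for all $k\geqslant k_0$, all moments of $x^{k_0}e^{-x}\mu(dx)$ are determined. That measure has an exponential moment, so $\mu$ is determined on $(0,\infty)$.

Suppose instead that $a_k>0$ for exactly $l<\infty$ indices $k\geqslant2$. The nonzero power series $e^x\psi(x)$ has at most $l$ negative coefficients. By Descartes' rule it has at most $2l$ positive zeros, counted with multiplicity, and hence at most $l$ distinct ones. The $l$ known values of $f_k$ determine the masses at these zeros, since generalized Vandermonde matrices are nonsingular. In both cases the total mass then determines $\mu\{0\}$. □

*Continuity of fits.* Suppose that $a^{(l)}\to a$ coordinatewise, that $\sum_kka_k^{(l)}$ is bounded, and that $\limsup\Delta(a^{(l)})\leqslant\Delta(a)$. Fatou's lemma shows that

$$\text{every vague limit point of fits of }a^{(l)}\text{ is a fit of }a.\tag{A3}$$

In particular, $\mathscr F(a)$ is weakly compact.

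Now let $r^{(n)}$ be regular with limit $a$, and let $\mu\neq0$ have finite support in $(0,\infty)$. Then $|\log f_k(\mu)|=O\{k\log(k+1)\}$, so $\sum_k(r_k^{(n)}/n)\log f_k(\mu)\to\sum_ka_k\log f_k(\mu)$. Fatou's lemma applies to the nonpositive terms $(r^{(n)}_k/n)\log(r^{(n)}_k/n)$, and hence

$$\limsup_nK(r^{(n)}/n,\mu)\leqslant K(a,\mu).\tag{A4}$$

The infimum of the right-hand side over such $\mu$ is $\Delta(a)$. To see this, take such measures $\mu_l$ converging weakly to a fit $\mu^*$. By dominated convergence, $K(a,\mu_l+\epsilon\delta_1)\to K(a,\mu^*+\epsilon\delta_1)\leqslant\Delta(a)+\epsilon$.

**Lemma A1.** *Let $r^{(n)}$ be regular with limit $a$, and let $\epsilon>0$. Let $E_n$ be the event that $d\{\mu_{n,p},\mathscr F(a)\}>\epsilon$ or $d(A_n,e^{-x}\mu_{n,p})>\epsilon$. Then*

$$\limsup_n\ n^{-1}\log\sup_p\mathrm{pr}_p(R=r^{(n)},E_n)<-\Delta(a).$$

*Proof.* It suffices to consider populations with finitely many species. Indeed, keep the first $l$ species and divide the remaining mass into $l$ equal parts. As $l\to\infty$, the triple $(R,\mu_{n,p},A_n)$ converges in law to the original one, and the event is open.

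Put $x_i=np_i$. At the cost of a factor $en^{1/2}$, we may take the $Y_i$ to be independent Poisson variables with means $x_i$.

For fixed $\eta\in(0,1)$, Fatou's lemma and concavity give

$$\liminf_n\ n^{-1}\sum_kr_k^{(n)}\log\{(1-\eta)w_k+\eta\}\geqslant(1-\eta)\Delta(a).$$

Hence there are $\eta_n\to0$ such that the weights $w_{n,k}=(1-\eta_n)w_k+\eta_n$ satisfy $\sum_kr_k^{(n)}\log w_{n,k}\geqslant n\Delta(a)-o(n)$. With $w_{n,0}=1$,

$$Z_n(x)=\sum_{k\geqslant0}w_{n,k}\pi_k(x)=1-(1-\eta_n)x\psi(x)\in(0,1].$$

Under $\mathrm{pr}^*$, let the $Y_i$ be independent with probabilities $w_{n,k}\pi_k(x_i)/Z_n(x_i)$. Changing measure yields

$$\mathrm{pr}_p(R=r^{(n)},E_n)\leqslant e^{-n\Delta(a)+o(n)}\Big\{\prod_iZ_n(x_i)\Big\}\,\mathrm{pr}^*(R=r^{(n)},E_n),$$

uniformly in $p$.

Suppose that the lemma fails. Then along some subsequence of sample sizes and populations, both of the last two factors are $e^{-o(n)}$. Write $\mu_n=\mu_{n,p}$, and assume, by passing to a further subsequence, that $\mu_n\to\mu$ vaguely. The first factor gives

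$$\sum_i\{1-Z_n(x_i)\}=(1-\eta_n)\,n\int\psi\,d\mu_n=o(n),$$

so $\int\psi\,d\mu=0$. Moreover,

$$0\leqslant\mathrm{pr}^*(Y_i=k)-w_{n,k}\pi_k(x_i)\leqslant1-Z_n(x_i).\tag{A5}$$

Under $\mathrm{pr}^*$, therefore, $R_k$ is a sum of independent indicators with mean $nw_kf_k(\mu)+o(n)$. Since $\mathrm{pr}^*(R_k=r_k^{(n)})=e^{-o(n)}$, Bernstein's inequality forces $w_kf_k(\mu)=a_k$. By (A2), $\mu$ is a fit. It has mass one, so $d(\mu_n,\mu)\to0$ and the first alternative in $E_n$ eventually fails.

Let $\phi$ be continuous and supported in $[0,B]$, with $|\phi|\leqslant1$. By (A5), the mean of $\int\phi\,dA_n$ under $\mathrm{pr}^*$ is $\int\phi e^{-x}d\mu_n+o(1)$. Since $\sum_ip_i^2\phi(x_i)^2\leqslant B/n$, Hoeffding's inequality makes any fixed deviation exponentially unlikely.

At most $n/B$ species have $x_i>B$. A given set $I$ of them is unseen with probability $\prod_{i\in I}e^{-x_i}/Z_n(x_i)\leqslant\exp\{-\sum_{i\in I}x_i+o(n)\}$. Hence

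$$\mathrm{pr}^*\{A_n(B,\infty)>\epsilon/4\}\leqslant2^{n/B}e^{-n\epsilon/4+o(n)} .$$

Take $B$ large. By the Arzelà–Ascoli theorem, this tail bound and finitely many compactly supported $\phi$ control $d(A_n,e^{-x}\mu_n)$. So $\mathrm{pr}^*(E_n)$ is exponentially small, a contradiction. □

**Lemma A2.** *If $\Pi$ is thick and $r^{(n)}$ is regular with limit $a$, then $\liminf_nn^{-1}\log q(r^{(n)})\geqslant-\Delta(a)$.*

*Proof.* Let $\mu$ have finitely many atoms $x_h>0$. Form a random community with independent numbers $S_h$ of species of rate $x_h$, where $S_h$ is Poisson with mean $n\mu\{x_h\}/x_h$. Observe each species a Poisson number of times, with mean equal to its rate.

The $R_k$ are then independent Poisson variables with means $nf_k(\mu)$. At most $(2n)^{1/2}$ entries of $r^{(n)}$ are nonzero. Stirling's formula and (A4) thus show that $R=r^{(n)}$ with probability at least $\exp\{-nK(a,\mu)-o(n)\}$.

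Let $\Lambda=\sum_hS_hx_h$. By Chernoff bounds, the event $\{|R|=n,\ \Lambda\notin[n/C,Cn]\}$ is negligible in comparison if $C$ is large. Given the community and $|R|=n$, the sample is multinomial. Hence there is a population $p^{(n)}$, consisting of $S_h$ species of proportion $x_h/\Lambda$ with $\Lambda\in[n/C,Cn]$, such that

$$\mathrm{pr}_{p^{(n)}}(R=r^{(n)})\geqslant\exp\{-nK(a,\mu)-o(n)\}.$$

From any subsequence, extract a further one along which $S_h/n\to s_h$ and $nx_h/\Lambda\to y_h$. The $y_h$ are positive and distinct, and $\sum_hs_hy_h=1$. Fix $\epsilon\in(0,1/3)$ and define $\gamma>0$ by $(1-\epsilon)\sum_h(s_h+2\gamma)y_h=1$. Choose disjoint open intervals $I_h$ that contain $(1-\epsilon)y_h$ and lie above $(1-2\epsilon)y_h$. The set

$$G=\Big\{\nu:\int_{I_h}x^{-1}\nu(dx)>s_h+\gamma\ \text{ for all }h\Big\}$$

is open and nonempty.

If $\mu_{n,p}\in G$ and $n$ is large, the species of $p^{(n)}$ can be matched to distinct species of $p$ that are at least $1-3\epsilon$ times as abundant. Consequently

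$$q(r^{(n)})\geqslant\Pi(\mu_{n,p}\in G)\,(1-3\epsilon)^n\,\mathrm{pr}_{p^{(n)}}(R=r^{(n)}).$$

Apply thickness, let $\epsilon\to0$, and take the infimum of $K(a,\mu)$. □

*Proof of Theorem* 1, (ii) ⇒ (iii). By Lemmas A1 and A2, the posterior probability of $E_n$ decays exponentially for each $\epsilon$. This proves the final assertion of the theorem.

The set $\mathscr A=\{e^{-x}\mu:\mu\in\mathscr F(a)\}$ is convex and tight. By convexity, $d(\bar A_n,\mathscr A)\leqslant E\{d(A_n,\mathscr A)\mid r^{(n)}\}\to0$. Finally, $(1-x/n)^m-e^{-mx/n}\to0$ uniformly for bounded $x$ and $m\leqslant Tn$, which gives (iii). □

*Proof of Theorem* 1, (iii) ⇒ (iv) ⇒ (i). If (iv) fails, there are $\epsilon>0$ and, along a subsequence, populations in $\mathscr P_n(b)$ under which the maximal error exceeds $\epsilon$ with probability at least $\epsilon$. The measures $\mu_{n,p}$ have means at most $b$, so we may assume that they converge weakly to some $\mu$.

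By (1), (A1) and Markov's inequality, we can select outcomes with error above $\epsilon$ along which both limits in (1) hold and $n^{-1}\sum_kk^2R_k$ is bounded. Their counts are regular with limit $a_k=f_k(\mu)$. Here $\Delta(a)=0$, and $\mathscr F(a)=\{\mu\}$ because $e^{-x}\mu$ is determined by its moments. This contradicts (iii). That (iv) implies (i) is immediate. □

*Preparation for* (i) ⇒ (ii). Assume (i). Fix $b$ and a measurable function $\rho$ on $[0,b]$, bounded above and away from zero, with $\int x\rho(x)\,dx=1$. As $b$ and $\rho$ vary, the probability measures $x\rho(x)\,dx$ are weakly dense.

For a bounded function $\tau$ on $[0,b]$, put $g_k(\tau)=\int_0^b\pi_k(x)\tau(x)\,dx$ and $g(\tau)=\{g_k(\tau)\}_{k\geqslant1}$. Let $\|v\|=\sum_kk^2|v_k|$ and $\mathscr R=\{\rho':\rho/2\leqslant\rho'\leqslant3\rho\}$.

Take $\rho'\in\mathscr R$ and put $s=\int x\rho'(x)\,dx\in[1/2,3]$. Call count vectors $r^N$, of size $n=\lfloor sN\rfloor$, *accurate for* $\rho'$ if, as $N\to\infty$,

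- $\|r^N/N-g(\rho')\|\to0$;
- $q(r^N)>0$ for all large $N$;
- the posterior mean $\bar A_n$ given $r^N$ converges vaguely to $s^{-1}xe^{-x}\rho'(x)\,dx$.

Accurate sequences exist. Place $\lfloor N\int\rho'\rfloor$ abundances at equally spaced quantiles of $\rho'$ and normalize them. Then $\mu_{n,p}$ converges to $\mu'(dx)=s^{-1}x\rho'(x)\,dx$, and eventually $\max_inp_i\leqslant b+1$. By (1) and (A1), $\|R/N-g(\rho')\|\to0$ in probability. By (1) and (i), $\mathrm{pr}_p\{q(R)>0\}\to1$ and $\hat D_{\lfloor tn\rfloor}\to D(t;\mu')$ in probability for $t\leqslant T$.

A diagonal argument selects outcomes along which these limits hold for all rational $t\in(0,T]$. At such $t$, any vague limit of $\bar A_n$ has Laplace transform $D(t;\mu')$. By analyticity, that limit is $e^{-x}\mu'$.

**Lemma A3.** *For each integer $c\geqslant1$ and each $\eta\in(0,1]$ there are constants $C_{c,\eta}$ and $\delta>0$, depending only on $c$, $\eta$ and $\rho$, with the following property. Let $r^N$ be accurate for $\rho'\in\mathscr R$. Let $\tilde r^N$ be any count vectors with $\|\tilde r^N/N-g(\rho')-v\|\to0$, where $v\geqslant0$ and $\|v\|\leqslant\delta$. Then*

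$$\limsup_N\ N^{-1}\log\frac{q(r^N)}{q(\tilde r^N)}\leqslant\eta v_c+C_{c,\eta}\sum_{k\neq c}k^2v_k .$$

*Proof.* Drop the superscripts and write $g_c=g_c(\rho')$, so that $g_c\geqslant g_c(\rho)/2$. Choose $\alpha\in(0,b)$, the same for all $\rho'\in\mathscr R$, such that $\int_\alpha^b\pi_c\rho'\geqslant e^{-\eta/4}g_c$. Let $\mathscr U$ be the set of unseen species with $x_i=np_i\in(\alpha,b)$, and put

$$X=\frac1N\sum_{i\in\mathscr U}\frac{x_i^c}{c!}=\frac nN\int_{(\alpha,b)}\frac{x^{c-1}}{c!}\,A_n(dx)\leqslant3b^{c-1}.$$

Accuracy gives $\liminf E(X\mid r)\geqslant e^{-\eta/4}g_c$. As $X$ is bounded, the event $H=\{X\geqslant e^{-\eta/2}g_c\}$ has posterior probability bounded away from zero. On $H$, the set $\mathscr U$ has at least $2\gamma N$ elements, where $\gamma>0$ depends only on $c$ and $\rho$.

Let $u=(\tilde r-r)_+$, so that $\|u/N-v\|\to0$. List the frequencies recorded in $u$ as $k_1,\ldots,k_J$. For large $N$ we have $J\leqslant2\delta N$.

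There are $n!/\prod_k(k!^{r_k}r_k!)$ set partitions with counts $r$, all equally probable. Consider the event that the next $|u|$ draws form prescribed groups of new species, of sizes $k_1,\ldots,k_J$. Computing its probability, and discarding any contribution from the diffuse mass, gives

$$\begin{aligned}\frac{q(r+u)}{q(r)}&\geqslant\frac{(n+|u|)!}{n!}\prod_k\frac{r_k!}{(r_k+u_k)!}\ E\Big(\sum\prod_{l=1}^J\frac{p_{i_l}^{k_l}}{k_l!}\,\Big|\,r\Big)\\&\geqslant E\Big(\sum\prod_{l=1}^J\frac{x_{i_l}^{k_l}}{k_l!\,(r_{k_l}+u_{k_l})}\,\Big|\,r\Big).\end{aligned}$$

The sums run over ordered $J$-tuples $(i_1,\ldots,i_J)$ of distinct unseen species.

Restrict to $H$ and choose the species in $\mathscr U$ one at a time. Fewer than $J$ are unavailable at any stage. Let $\delta$ be small and $N$ large. A stage with $k_l=c$ contributes a factor of at least

$$\frac{e^{-\eta/2}g_c-2\delta b^c/c!}{g_c+2\delta}\geqslant e^{-\eta}.$$

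At a stage with $k_l=k\neq c$, at least $\gamma N$ species remain and $r_k+u_k\leqslant4N$. The factor is then at least $\gamma\alpha^k/(4\,k!)\geqslant\exp(-C_{c,\eta}k^2)$. This proves the bound with $r+u$ in place of $\tilde r$.

Finally, $\tilde r\leqslant r+u$, and their sizes differ by $o(N)$. A sample with counts $r+u$ has at least one subsample with counts $\tilde r$. Exchangeability therefore gives

$$q(\tilde r)\geqslant\binom{|r+u|}{|\tilde r|}^{-1}q(r+u)=e^{-o(N)}q(r+u).\qquad\square$$

*Proof of Theorem* 1, (i) ⇒ (ii). Lemma A3 gives a small bound when almost all the added species have the same frequency. We pass from $\rho$ to $2\rho$ by steps of this kind, staying within $\mathscr R$.

Let $P_c$ be a polynomial such that $\int_0^1y^kP_c(y)\,dy$ is zero for $k<c$ and one for $k=c$. For $0<\epsilon\leqslant b/2$, put

$$\chi_c(x)=c!\,\epsilon^{-c-1}e^xP_c(x/\epsilon)\,\mathbb I_{[0,\epsilon]}(x).$$

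Then $g_k(\chi_c)$ is zero for $k<c$ and one for $k=c$. For $k>c$, its modulus is at most $\epsilon^{k-c}/k!$ times a constant depending on $c$. Also, $g_k(\rho)$ is at least a positive constant times $(b/2)^k/k!$. Hence there is $B_c$, free of $\epsilon$, such that

$$|g(\chi_c)-e_c|\leqslant B_c\,\epsilon\,g(\rho)$$

coordinatewise.

Fix $\eta\in(0,1)$ and choose $L$ with $\sum_{k>L}k^2g_k(\rho)\leqslant\eta$. Define

$$\tau_c=(1-\eta)g_c(\rho)(\chi_c+B_c\epsilon\rho)\quad(1\leqslant c\leqslant L),\qquad\tau_0=\rho-\sum_{c=1}^L\tau_c .$$

Since $g_c(\rho)\leqslant1$, for $c\geqslant1$ we have

$$g(\tau_c)=(1-\eta)g_c(\rho)e_c+z_c,\qquad0\leqslant z_c\leqslant2B_c\,\epsilon\,g(\rho).$$

Take $\epsilon$ so small that $2\epsilon\sum_{c\leqslant L}B_c\leqslant\eta$ and $\sum_{c\leqslant L}C_{c,\eta}\|z_c\|\leqslant\eta$. Then $g(\tau_0)\geqslant0$ and $\|g(\tau_0)\|\leqslant\eta\{\|g(\rho)\|+1\}$.

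Starting from $\rho$, add $\tau_0/M,\ldots,\tau_L/M$ in turn, and run this cycle $M$ times. The path ends at $2\rho$. The $\tau_c$ are bounded and $\rho$ is bounded away from zero. For large fixed $M$, the path therefore stays in $\mathscr R$ and every step is small enough for Lemma A3.

Fix an accurate sequence $r^N$ for $\rho$, and choose one for each intermediate function. At the endpoint, take any $\tilde r^N$ with $\|\tilde r^N/N-2g(\rho)\|\to0$. Apply Lemma A3 with parameters $(c,\eta)$ to the steps $\tau_c/M$ with $c\geqslant1$, and with parameters $(1,1)$ to the steps $\tau_0/M$. Since $\sum_{c=1}^Lg_c(\tau_c)\leqslant\sum_cg_c(\rho)\leqslant1$, summing the finitely many bounds gives

$$\limsup_N\ N^{-1}\log\frac{q(r^N)}{q(\tilde r^N)}\leqslant2\eta+(1+C_{1,1})\,\eta\,\{\|g(\rho)\|+1\}.$$

The left-hand side does not involve $\eta$, so it is at most zero.

Both $r^{2N}$ and $r^{2N+1}$ may serve as $\tilde r^N$. Hence the nonnegative numbers $h_N=-\log q(r^N)$, which are eventually finite, satisfy $h_N\leqslant h_{\lfloor N/2\rfloor}+o(N)$. Iteration gives $h_N=o(N)$.

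The sequence $r^N$ has size $N$ and is regular with limit $a_k=f_k(\mu)$, where $\mu(dx)=x\rho(x)\,dx$. Thus $\Delta(a)=0$ and $\mathscr F(a)=\{\mu\}$. By Lemma A1, for every open $G$ containing $\mu$ there is $\beta>0$ such that, for large $N$,

$$e^{-o(N)}=q(r^N)\leqslant\Pi(\mu_{N,p}\in G)+e^{-\beta N}.$$

Such measures $\mu$ are dense, so $\Pi$ is thick. □

*Proof of Corollary* 1. By (A4), $\limsup\Delta(r^{(n)}/n)\leqslant\Delta(a)$. By (A3), every vague limit point of the sample fits lies in $\mathscr F(a)$. The convergence is weak because all these measures have mass one. Parts (a)–(c) now follow from (iii), Proposition 1 and the identity $D(0;\mu)=f_1(\mu)$. For uniformity, note that any sequence of samples with bounded frequencies has a regular subsequence whose limit has finite support. □

*Proof of Corollary* 2. By (1) and (A1), applied to uniform populations on $n$ species, there is a regular sequence, defined for all $n$, with limit $a_k=e^{-1}/k!$. Its fit is $\delta_1$, so $\hat D_0\to e^{-1}<0.37$.

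For each $k\geqslant3$, merge the species of frequency $k$ in groups of $L$, leaving any remainder unmerged. The new sequence is regular. Its limit $a^{(L)}$ has first two entries $a_1$ and $a_2$, entries $a_k/L$ at the positions $kL$ for $k\geqslant3$, and zeros elsewhere. As $L\to\infty$, it converges coordinatewise to $a^*=(a_1,a_2,0,\ldots)$.

The function $K$ is jointly subadditive, and $K(e_l,l\delta_l)\leqslant-\log\pi_l(l)\leqslant1+\tfrac12\log l$. Hence

$$\Delta(a^{(L)})\leqslant\Delta(a^*)+L^{-1}\sum_{k\geqslant3}a_k\{1+\tfrac12\log(kL)\}=\Delta(a^*)+o(1).$$

By (A3) and (2), the fits of $a^{(L)}$ converge vaguely to $2e^{-1}\delta_x$, where $x$ is the positive root of $3x=4(1-e^{-x})$. As $x<0.606$, this limit has $f_1=2e^{-1-x}>0.401$. Fix $L$ so large that every fit of $a^{(L)}$ has $f_1>0.401$, and apply (iii). □

*Proof of the claim in Example* 1. Take a regular sequence $r$ with limit $a_k=f_k\{(\delta_0+\delta_1)/2\}$. Suppose that a mixture of Gibbs-type priors is thick. Then $q(r)=e^{-o(n)}$ by Lemma A2.

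Given $\sigma$ and the number of species, the probability of $r$ is proportional to $\prod_k\omega_k^{r_k}/r_k!$, where $\omega_k=(1-\sigma)_{k-1}/k!$. This conditional probability must be $e^{-o(n)}$ for some $\sigma=\sigma_n$.

For small $\delta>0$, the vectors $r\pm\lfloor\delta n\rfloor(e_{k-1}-2e_k+e_{k+1})$ have the same size and number of species as $r$. Their conditional probabilities are at most one, so Stirling's formula gives

$$\Big|\log\frac{\omega_{k-1}\omega_{k+1}}{\omega_k^2}-\log\frac{a_{k-1}a_{k+1}}{a_k^2}\Big|\leqslant O(\delta)+o(1).$$

Let $\delta\to0$. Taking $k=2$ gives $(2-\sigma_n)/(1-\sigma_n)\to1+e$, whereas $k=3$ gives $(3-\sigma_n)/(2-\sigma_n)\to1$. These limits are incompatible. □
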